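# ON THE LARGEST POSSIBLE GAIN OF ELLIPTIC ARC-SEARCH IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheirfam and Moslemi proposed a feasible predictor-corrector algorithm for semidefinite optimization whose predictor follows an ellipse inside a Frobenius neighborhood of the central path. We ask how much any choice of steps along these ellipses can gain, on the same problem, over their algorithm and over the Mizuno-Todd-Ye line-search algorithm. If some choice reduces the duality gap by the factor $e^{-T}$ in $K$ iterations, then both algorithms need $O(n^{1/3}K+n^{1/4}T+n^{3/8})$ iterations. For fixed $\eta>0$ and every $K\le n^{1/6-\eta}$, this order is attained, with $T<1$. There are also problems on which both algorithms need $n^{1/2-o(1)}$ iterations to halve the gap, whereas the longest steps along the ellipses need only $n^{1/6+o(1)}$. In contrast, the original quartic step rule gains at most a factor $O(n^{1/10})$ over line-search, up to $O(T)$ iterations, and this exponent is sharp.

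## 1. Introduction

Primal-dual interior-point methods reduce the duality measure of a linear optimization (LO) or semidefinite optimization (SDO) problem of order $n$ from $\mu^0$ to $\varepsilon$ in $O(\sqrt n\,T)$ iterations, where $T=\log(\mu^0/\varepsilon)$. The Mizuno-Todd-Ye (MTY) algorithm [4] does this with straight predictor steps. Yang [11] replaced the line by an ellipse built from two derivatives. Kheirfam and Moslemi [3] carried this over to SDO with the Nesterov-Todd (NT) scaling, taking the step from the root of a quartic. They obtained the MTY bound and observed considerably fewer iterations in experiments. Yamashita and Yang [10] give a recent arc-search method for SDO and further references.

For straight steps, the number of iterations on a given problem is well understood. Sonnevend, Stoer and Zhao [9] and Zhao and Stoer [12] related it to a curvature integral along the central path. This integral was studied further by Monteiro and Tsuchiya [6] and, for SDO with neighborhoods shrinking to zero, by Kakihara, Ohara and Tsuchiya [2]. Mut and Terlaky [7] used redundant constraints to show that the classical bound is nearly tight for a variant of MTY. Allamigeon et al. [1] constructed central paths that require exponentially many segments. These results do not say how many straight steps an ellipse can replace. For SDO we know of no earlier bound on this number beyond the obvious factor $\sqrt n$.

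The purpose of this paper is to find that number. We consider feasible methods that keep the ellipses and neighborhoods of [3], with arbitrary step lengths and arbitrary correctors that preserve the duality measure. If such a method takes $K$ iterations, then MTY and the algorithm of [3] take
$$O\big(n^{1/3}K+n^{1/4}T+n^{3/8}\big)$$
iterations. Both $3/8$ and $1/3$ are sharp. A single arc can replace order $n^{3/8}$ straight steps, but consecutive ellipses obstruct each other, and the gain that can be sustained is $n^{1/3}$. In particular, changing only the step length in [3] can lower the cost of halving the gap from $n^{1/2-o(1)}$ to essentially its cube root, and no step rule can lower it further. The quartic rule itself gains at most $O(n^{1/10})$ over MTY, apart from $O(T)$ iterations.

Section 2 describes the algorithms. Section 3 contains the technical lemmas, and Section 4 compares the iteration counts. The extremal examples are in Section 5, and Section 6 concludes.

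We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, $U\circ W=\frac12(UW+WU)$, and $G_+$ for the positive part of $G\in\mathbb S^n$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and the positive constants $c$ and $C$, are absolute unless stated otherwise.

## 2. SDO problem and search directions

Consider the pair
$$\min\{\operatorname{Tr}(A_0X):\operatorname{Tr}(A_iX)=b_i\ (i\ge1),\ X\succeq0\},\qquad \max\Big\{b^Ty:\sum_{i\ge1} y_iA_i+S=A_0,\ S\succeq0\Big\},$$
both strictly feasible. We omit $y$ and write $Z=(X,S)$. Differences of feasible points lie in $\mathcal L\times\mathcal L^\perp$, where $\mathcal L$ is the null space of the primal constraints. Hence $\mu(Z)=\operatorname{Tr}(XS)/n$ is affine on the feasible set. Let $\mathcal N(\beta)$ be the set of strictly feasible points with $\|X^{1/2}SX^{1/2}-\mu I\|_F\le\beta\mu$. The local norm at $Z$ is
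$$\|(U,W)\|_Z=\|X^{-1/2}UX^{-1/2}\|_F+\|S^{-1/2}WS^{-1/2}\|_F .$$

NT scaling followed by division by $\sqrt\mu$ turns $Z$ into $(V,V)$ with $\mu=1$. We call these coordinates the *frame* of $Z$. For $Z\in\mathcal N(3/4)$,
$$\operatorname{Tr}V^2=n,\qquad \tfrac12I\preceq V\preceq\tfrac43I,\qquad\|V-I\|_F\le1 .$$
In this frame, the directions $\dot Z,\ddot Z\in\mathcal L\times\mathcal L^\perp$ of [3] are defined by
$$\dot X+\dot S=V,\qquad \ddot X+\ddot S=-2G,\qquad V\circ G=H:=\dot X\circ\dot S .$$
Put $s=\sin\alpha$, $w=1-\cos\alpha$ and $t=1-s$. The ellipse from $Z$ is
$$Z(t)=Z-s\dot Z+w\ddot Z,\qquad w=1-\sqrt{t(2-t)}\le s^2,$$
and $\mu(Z(t))=t$. Since $s^2=2w-w^2$, we have (cf. [3, 10])
$$X(t)+S(t)=(1+t)V-2wG,\tag{1}$$
$$X(t)\circ S(t)=tV^2-swE_3+w^2E_4,\tag{2}$$
where $E_3=\dot X\circ\ddot S+\ddot X\circ\dot S$ and $E_4=\ddot X\circ\ddot S-H$.

> **Generic arc-search algorithm.** Let $Z^0\in\mathcal N(1/4)$ and $0<\varepsilon<\mu^0$. While $\mu^j>\varepsilon$:
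>
> *Step 1.* Compute the ellipse from $Z^j$.
>
> *Step 2.* Choose a length $\sigma_j>0$ such that $Z(t)\in\mathcal N(1/2)$ for $1-\sigma_j\le t\le1$.
>
> *Step 3.* Choose $Z^{j+1}\in\mathcal N(1/4)$ with $\mu^{j+1}=(1-\sigma_j)\mu^j$.

We always shorten the last step so that it ends at $\mu=\varepsilon$. Three iteration counts will be compared.

- $K_{\rm KM}$ is the count for the rule of [3], in which $\sigma$ is the positive root of
$$q_4\sigma^4+q_3\sigma^3=\tfrac14(1-\sigma),\tag{3}$$
where $q_3=\|\dot X\ddot S\|_F+\|\ddot X\dot S\|_F$ and $q_4=\|\dot X\dot S\|_F+\|\ddot X\ddot S\|_F$.
- $K_*$ is the count for the longest step allowed in Step 2. Finding this step is a one-variable problem and needs no further linear system.
- $K_{\rm MTY}$ is the count for the longest step when the ellipse is replaced by the line $Z-s\dot Z$.

Rule (3) is admissible by (2), continuity, and the standard inequality (cf. [5])
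$$\|X^{1/2}SX^{1/2}-tI\|_F^2=\operatorname{Tr}\big((XS-tI)^2\big)\le\|X\circ S-tI\|_F^2.\tag{4}$$
Sections 3 and 4 allow any choice in Step 3. The examples use one Newton step, with the NT scaling of the predicted point. This step maps $\mathcal N(1/2)$ into $\mathcal N(1/4)$ and preserves $\mu$; see the proof of [3, Lemma 4.2].

## 3. Technical results

For $Z\in\mathcal N(3/4)$ put $h=\|H\|_F$ and $\kappa(Z)=\sqrt{1+h}$. Since $\|\dot X\|_F^2+\|\dot S\|_F^2=n$, we have $\kappa\lesssim\sqrt n$.

**Lemma 3.1.** *In the frame of $Z\in\mathcal N(3/4)$:*

(i) $\|\dot X\|+\|\dot S\|\lesssim\kappa$ *and* $\|\ddot X\|_F+\|\ddot S\|_F\asymp\|G\|_F\asymp h$;

(ii) $G\preceq\frac13I$ *and* $\|G\|_1\lesssim\operatorname{Tr}G_+\le n/3$.

*Proof.* Part (i) follows from $4H=V^2-(\dot X-\dot S)^2$, the bounds on $V$, and $\operatorname{Tr}(\ddot X\ddot S)=0$. If $u$ is a unit eigenvector of $G$ with eigenvalue $g$, then
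$$g\,u^TVu=u^THu\le\tfrac14u^TV^2u\le\tfrac13u^TVu .$$
Over an eigenbasis the numbers $g\,u^TVu$ sum to $\operatorname{Tr}H=0$. This proves (ii). □

**Lemma 3.2.** *If $Z,\tilde Z\in\mathcal N(3/4)$ have the same $\mu$, then $\|\tilde Z-Z\|_Z\lesssim1$ and $\kappa(Z)\asymp\kappa(\tilde Z)$.*

*Proof.* Work in the frame of the $\mu$-center $(I,I)$. The NT scaling of $Z$ gives $X=e^{-B}Ve^{-B}$ and $S=e^BVe^B$ with $B$ symmetric. From $\operatorname{Tr}((X-I)(S-I))=0$ we get $\operatorname{Tr}(V\cosh2B)=n$. Therefore
$$\|B\|_F^2\le\operatorname{Tr}\big(V(\cosh 2B-I)\big)=n-\operatorname{Tr}V=\tfrac12\|V-I\|_F^2\le1 .$$
So $X$ and $S$ have eigenvalues $\asymp1$ and lie at Frobenius distance $O(1)$ from $I$. The same holds for $\tilde Z$, which proves the first claim.

For $0\le r\le1$ decompose $I+r(V-I)=U+W$, with $U\in\mathcal L_r=e^{rB}\mathcal Le^{rB}$ and $W\in\mathcal L_r^\perp$. Then $U'-2B\circ U\in\mathcal L_r$ and $W'+2B\circ W\in\mathcal L_r^\perp$. Their sum is $V-I-2B\circ(U-W)$, so $\|U'\|_F+\|W'\|_F\lesssim1+\|U\|+\|W\|$. As in Lemma 3.1(i), it follows that
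$$\|(U\circ W)'\|_F\lesssim(1+\|U\|+\|W\|)^2\lesssim1+\|U\circ W\|_F.$$
By Gronwall's inequality, $\kappa(Z)$ is comparable to its value at the center. □

We write $\kappa(t)$ for the value at the center with $\mu=t$. The next lemma bounds it by means of any curve in the neighborhood.

**Lemma 3.3.** *Let $Z(t)$, $t\in J$, be a $C^2$ curve in $\mathcal N(3/4)$ with $\mu(Z(t))=t$. Let $t_0$ be an endpoint of the interval $J$, and let $|J|=\delta t_0$ with $\delta\le\frac12$. Then*
$$\kappa(t_0)^2\lesssim\delta^{-2}+t_0^2\max_J\|Z''\|_{Z(t_0)} .$$

*Proof.* Use the frame of $Z(t_0)$, so that $t_0=1$. After shrinking $J$, it suffices to prove $\delta\kappa\lesssim1$ when $\delta^2\max\|Z''\|_{Z(1)}$ is at most a small constant. Let $1+d$ be the other endpoint and $(U,W)=dZ'(1)$. For $0\le\lambda\le1$, each component of $Z(1+\lambda d)$ is within $1/16$ of that of $(V+\lambda U,V+\lambda W)$ in Frobenius norm.

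Positivity at $\lambda=1$ gives $X,S\succeq I/8$ for $\lambda\le\frac12$. The eigenvalues of $XS$ are bounded, so $X$ and $S$ are bounded there too, and $\|U\|+\|W\|\lesssim1$. Hence the quadratic polynomial $(V+\lambda U)(V+\lambda W)-(1+\lambda d)I$ has bounded Frobenius norm on $[0,\frac12]$. Its coefficients are then bounded, which gives
$$\|U+W-dV\|_F\lesssim1,\qquad\|UW\|_F\lesssim1 .$$
By orthogonality, $\|U-d\dot X\|_F+\|W-d\dot S\|_F\lesssim1$. Thus $\delta^2\|\dot X\dot S\|_F\lesssim1$, and Lemma 3.2 completes the proof. □

On an ellipse, $Z''(t)=(t(2-t))^{-3/2}\ddot Z$. If the ellipse lies in $\mathcal N(3/4)$ on $[1-\sigma,1]$, then Lemma 3.3 with $\delta=\sigma/4$ gives
$$\kappa(t)^2\lesssim\sigma^{-2}+\sqrt t\,\|\ddot Z\|_{Z(t)},\qquad1-\sigma\le t\le1.\tag{5}$$

**Lemma 3.4.** *There are absolute constants $\sigma_0,c_0\in(0,\frac14]$ with the following properties.*

(i) *For $\sigma\le\sigma_0$, the coefficients of a combination of $1$, $s/\sigma$, $w/\sigma^2$, $sw/\sigma^3$, $w^2/\sigma^4$ are bounded linear combinations of its values at five equally spaced points of $0\le s\le\sigma$. For the first three functions, three points suffice.*

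(ii) *An ellipse that lies in $\mathcal N(1/2)$ on $[1-\sigma,1]$, where $\sigma<1$, lies in $\mathcal N(3/4)$ on $[(1-c_0\sigma)(1-\sigma),1]$.*

(iii) *Let $\omega_b(t)=\sqrt{t(2b-t)}$ and $[b-\delta,b]\subset[\frac34,1]$. On this interval, the uniform distance from $\omega_1$ to $\operatorname{span}\{1,t,\omega_b\}$ is $\gtrsim(1-b)\delta^3$.*

*Proof.* (i) With $s=\sigma\lambda$, the functions tend to $1,\lambda,\lambda^2/2,\lambda^3/2,\lambda^4/4$ as $\sigma\to0$.

(ii) Put $t_*=1-\sigma$. The function $p=\operatorname{Tr}((XS-tI)^2)$ is a trigonometric polynomial of degree at most four in $\alpha$, and $0\le p\le t_*^2$ for $t\in[t_*,(1+\sigma)t_*]$. Since $|d\alpha/dt|\asymp t^{-1/2}$, the added interval has $\alpha$-length $O(c_0)$ times that of this one. By Markov's inequality, $p\le(\frac14+O(c_0))t_*^2\le\frac9{16}t^2$ on the added interval. Positive definiteness persists by continuity, because the eigenvalues of $XS$ stay at least $t/4$.

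(iii) The ratio $\omega_1''/\omega_b''=b^{-2}\big(\frac{2b-t}{2-t}\big)^{3/2}$ has derivative at most $-c(1-b)$, and $|\omega_b''|\asymp1$. So the second derivative of any error function has constant sign and modulus $\gtrsim(1-b)\delta$ on the first or the last quarter of the interval. □

The matrices $X(t)$ and $S(t)$ may become very ill-conditioned along an arc. The following lemma separates the directions in which this happens, and is the main tool of the paper.

**Lemma 3.5.** *Let the ellipse from $Z\in\mathcal N(1/4)$ lie in $\mathcal N(3/4)$ on $J=[1-\sigma,1]$, where $\sigma\le\sigma_0$. Put $R=\sigma^2\sum|g|$, where the sum is over the eigenvalues $g<-\sigma^{-2}$ of $G$. In the frame of $Z$:*

(i) $R\lesssim\min\{\sigma^2n,\ \sqrt n/\sigma^2\}\le n^{3/4}$.

(ii) $\|S(t)^{1/2}X(t')S(t)^{1/2}\|_F\lesssim\sqrt n+R$ *for all $t,t'\in J$.*

(iii) *If a second ellipse starts at $\mu=b$ and lies in $\mathcal N(3/4)$ for $\mu\in[b-\delta,b]\subset J$, then*
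$$R\,(1-b)\,\delta^3\lesssim\sigma^2\big(\sigma\sqrt n+n^{1/4}\big).$$

*Proof.* Let $\Pi$ be the spectral projector of $G$ for $[-\sigma^{-2},\infty)$. Its corank $k$ is at most $R$. By (1) and positivity, $\Pi X(t)\Pi$ and $\Pi S(t)\Pi$ are bounded on $J$. Also $X^{-1}\preceq CS$ and $S^{-1}\preceq CX$ there. Hence
$$\|X(t)^{\pm1/2}\Pi\|+\|S(t)^{\pm1/2}\Pi\|\lesssim1,\qquad t\in J.\tag{6}$$

(i) By (6), the matrix
$$\Pi(XS-tI)\Pi=\Pi X^{1/2}\,(X^{1/2}SX^{1/2}-tI)\,X^{-1/2}\Pi$$
has bounded Frobenius norm on $J$. Then (2) and Lemma 3.4(i) give $\|\Pi E_4\Pi\|_F\lesssim\sigma^{-4}$. With $D=\ddot X-\ddot S$,
$$E_4=G^2-H-\tfrac14D^2.\tag{7}$$
A unit eigenvector $u$ of $G$ with eigenvalue $g>0$ satisfies $\Pi u=u$ and
$$u^TE_4u\le g(g-u^TVu)\le-g/6.$$
Thus $\operatorname{Tr}G_+\lesssim\sqrt n\,\sigma^{-4}$, and (i) follows from Lemma 3.1(ii).

For later use, note that $\|G\Pi\|_F^2\le\sigma^{-2}\|G\|_1\lesssim n/\sigma^2$. Multiplying (7) by $\Pi$ and taking traces gives $\|D\Pi\|_F^2\lesssim n/\sigma^2+\sqrt n/\sigma^4$. Consequently,
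$$\|(X(t)-V)\Pi\|_F+\|(S(t)-V)\Pi\|_F\lesssim\sigma\sqrt n+n^{1/4},\qquad t\in J.\tag{8}$$

(ii) Define the symmetric bilinear form
$$\langle U,W\rangle_*=\operatorname{Tr}(UW)-\operatorname{Tr}(\Pi U\Pi W).$$
Then $-\langle G,V\rangle_*\asymp R/\sigma^2$. Write
$$X(t')^{1/2}S(t)^{1/2}=A+Y,\qquad A=X(t')^{1/2}\,\Pi\,S(t)^{1/2}.$$
Here $\|A\|\lesssim1$ and $\operatorname{rank}Y\le k$. Therefore
$$\langle X(t'),S(t)\rangle_*=\|A+Y\|_F^2-\|A\|_F^2\ge\tfrac12\|Y\|_F^2-Ck.\tag{9}$$
If $t'=t$, then also $\|Y\|\lesssim1$, so $\langle X(t),S(t)\rangle_*=O(k)$.

Put $a_2=\langle\dot X,\dot S\rangle_*$, $a_3=\langle\dot X,\ddot S\rangle_*+\langle\ddot X,\dot S\rangle_*$ and $a_4=\langle\ddot X,\ddot S\rangle_*$. Expansion gives
$$\langle X(t),S(t)\rangle_*=t\langle V,V\rangle_*+2w\big(a_2-\langle G,V\rangle_*\big)-swa_3+w^2(a_4-a_2).$$
Lemma 3.4(i) yields $\sigma^i|a_i|\lesssim R$ for $i=2,3,4$. Hence $\langle X(t')-X(t),S(t')-S(t)\rangle_*=O(R)$, and so
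$$\langle X(t'),S(t)\rangle_*+\langle X(t),S(t')\rangle_*=O(R).$$
Applying (9) to both terms gives $\|Y\|_F^2\lesssim R$. Thus $\|(A+Y)^T(A+Y)\|_F\lesssim\sqrt n+R$.

(iii) Let $\tilde Z\in\mathcal N(3/4)$ have $\mu(\tilde Z)=t\in J$, and put $\Delta=\tilde X-X(t)\in\mathcal L$. By Lemma 3.2, $\Delta=X(t)^{1/2}\Delta_0X(t)^{1/2}$ with $\|\Delta_0\|_F\lesssim1$. Taking $A$ and $Y$ with $t'=t$, we obtain
$$\langle\Delta,S(t)\rangle_*=\operatorname{Tr}\big(\Delta_0(AY^T+YA^T+YY^T)\big)=O(\sqrt k)=O(\sigma\sqrt n).$$
Moreover, $\operatorname{Tr}(\Delta(S(t)-V))=0$, and $\|\Pi\Delta\Pi\|_F\lesssim1$ by (6). So (8) gives
$$\langle\Delta,S(t)-V\rangle_*=-\operatorname{Tr}\big(\Pi\Delta\Pi(S(t)-V)\big)=O(\sigma\sqrt n+n^{1/4}).$$
The same estimates hold with $X$ and $S$ exchanged. The linear functional $\psi(Z)=\langle X+S,V\rangle_*$ therefore satisfies
$$|\psi(\tilde Z)-\psi(Z(t))|\lesssim\sigma\sqrt n+n^{1/4}.$$
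By (1), $\psi(Z(t))$ is an affine function of $t$ plus $2\langle G,V\rangle_*\,\omega_1(t)$. Along the second ellipse, $\psi$ belongs to $\operatorname{span}\{1,t,\omega_b\}$. Lemma 3.4(iii) now gives the claim. □

## 4. Complexity analysis

All comparisons pass through the curvature integral
$$\mathcal I=\int_\varepsilon^{\mu^0}\kappa(t)\,\frac{dt}t .$$
A step of length $\sigma$ has logarithmic length $\ell=-\log(1-\sigma)\le\sigma(1+\ell)$, and these lengths sum to $T$. The assertions on MTY in the first lemma are a fixed-neighborhood form of the relation studied in [2, 6, 9, 12].

**Lemma 4.1.** *We have $K_{\rm MTY}+K_{\rm KM}\lesssim1+\mathcal I$ and $\mathcal I\lesssim K_{\rm MTY}+T$.*

*Proof.* Along a straight step, Lemma 3.3 gives $\kappa\lesssim1/\sigma$. The step thus contributes $O(1+\ell)$ to $\mathcal I$, which proves the second claim.

We have $(V-s\dot X)\circ(V-s\dot S)=tV^2+s^2H$. By (4), the line through a point of $\mathcal N(1/4)$ stays in $\mathcal N(1/2)$ for $|s|\le c/\kappa$. So MTY has $\sigma\gtrsim1/\kappa$. Lemma 3.1 and the identity
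$$2\dot X\dot S=2H+\dot X(V-I)-(V-I)\dot X$$
give $q_3\lesssim\kappa^3$ and $q_4\lesssim\kappa^4$. So rule (3) also has $\sigma\gtrsim1/\kappa$.

Applying Lemma 3.3 to the line through a center shows that $\kappa(t_0)\lesssim\kappa(t)$ whenever $|t_0/t-1|\le c/\kappa(t)$. It follows that $\kappa(t)\gtrsim\kappa(t_0)$ whenever $0\le1-t/t_0\le c/(2\kappa(t_0))$: either $\kappa(t)\ge\kappa(t_0)$, or the preceding condition holds. Hence every step but the last contributes $\gtrsim1$ to $\mathcal I$. □

**Theorem 4.2.** *With $K=K_{\rm KM}$,*
$$\mathcal I\lesssim T+K+\min\{n^{1/10}K,\ n^{1/8}T^{1/4}K^{3/4}\}.$$
*In particular, $K_{\rm MTY}\lesssim n^{1/10}K_{\rm KM}+T$.*

*Proof.* Fix a step. By (3), $q_3\le\sigma^{-3}$ and $h\le q_4\le\sigma^{-4}$. Also
$$\|G\|_F^2\le2\operatorname{Tr}(GH)=-\operatorname{Tr}(\ddot X\dot S\dot X)-\operatorname{Tr}(\dot X\ddot S\dot S)\le\sqrt n\,q_3 .$$
Therefore
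$$\sigma\sqrt h\lesssim\min\{\sigma^{-1},\ n^{1/8}\sigma^{1/4}\}\le n^{1/10}.\tag{10}$$

We next show that $g=\|G\|\lesssim\sigma^{-2}$. Assume $g\ge\sigma^{-2}$. The identity $\ddot X^2=-2\ddot XG-\ddot X\ddot S$ gives $\|\ddot X\|\lesssim g$. A unit eigenvector $u$ of $G$ with eigenvalue $\pm g$ satisfies
$$g/2\le|u^THu|\le\|\dot Xu\|(\|\dot Xu\|+2),$$
so $\|\dot Xu\|\gtrsim\sqrt g$. Applying $2\dot XG+V\ddot X=\dot S\ddot X-\dot X\ddot S$ to $u$ gives $g^{3/2}\lesssim g+\sigma^{-3}$, as required.

By (1), $X(t)$ and $S(t)$ are now bounded along the step, so their inverses are $O(1/t)$. Then (5) gives $\kappa(t)^2\lesssim\sigma^{-2}+h/\sqrt t$. If $\sigma\le\frac12$, the step contributes $O(1+\sigma\sqrt h)$ to $\mathcal I$. If $\sigma>\frac12$, then (3) gives $h\le4(1-\sigma)\le4t$, and the step contributes $O(\ell)$. Summing over the steps with (10) and Hölder's inequality proves the theorem. □

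Lemma 4.1 and Theorem 4.2 give the following consequence at once.

**Corollary 4.3.** *Suppose that $\kappa\ge\lambda\sqrt n$ on $[\varepsilon,\mu^0]$, where $\lambda\le1$ and $\lambda\sqrt n$ exceeds a large absolute constant. Then $K_{\rm MTY}$ and $K_{\rm KM}$ are both $\gtrsim\lambda^{4/3}\sqrt n\,T$.*

We turn to arbitrary step rules. By Lemma 3.4(ii), the ellipse of step $j$ stays in $\mathcal N(3/4)$ on the extended interval
$$J=[1-\sigma,1],\qquad 1-\sigma=(1-c_0\sigma_j)(1-\sigma_j).$$
Call the step *short* if $\sigma\le\sigma_0$, and *long* otherwise. For a short step, let $R$ be as in Lemma 3.5.

**Lemma 4.4.** *For a short step, $\int_J\kappa\,dt/t\lesssim n^{1/4}+\sqrt R$. Along a long step, $\kappa\lesssim n^{1/4}$.*

*Proof.* We use the identity $\|U^{1/2}WU^{1/2}\|_F=\|W^{1/2}UW^{1/2}\|_F$ for $U,W\succeq0$. This quantity is monotone and subadditive in each argument.

For a short step, $\sigma^2\ddot Z$ is a bounded combination of three points $Z(t')$ with $t'\in J$. Lemma 3.5(ii) gives $\sigma^2\|\ddot Z\|_{Z(t)}\lesssim\sqrt n+R$ on $J$, and (5) proves the first claim.

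For a long step apply Lemma 3.5 with $\sigma_0$, for which $R\lesssim\sqrt n$. Put
$$(B_X,B_S)=Z(1)+Z(1-\sigma_0/2)+Z(1-\sigma_0).$$
By Lemma 3.4(i), $\pm\dot X,\pm\ddot X\preceq CB_X$, and $S(t)\preceq CB_S$ along the whole step. Hence $\|S(t)^{1/2}B_XS(t)^{1/2}\|_F\lesssim\sqrt n$. We claim that
$$\pm\sqrt t\,\ddot X\preceq C\big(X(t)+tB_X\big).\tag{11}$$
This is clear for $t\ge\frac12$. For $t<\frac12$, both points $t'=(1\pm c_0/2)t$ lie in the extended interval. Then (11) follows from
$$0\prec X(t')=X(t)+(t'-t)\dot X+(w(t')-w(t))\ddot X,$$
because the two values of $w(t')-w(t)$ have opposite signs and modulus $\asymp\sqrt t$.

Now $-W\preceq U\preceq W$ implies $\|U\|_F\le\|W\|_F$, and $tX(t)^{-1}\preceq CS(t)$. So (11) and its dual counterpart give $\sqrt t\,\|\ddot Z\|_{Z(t)}\lesssim\sqrt n$. The second claim follows from (5). □

We can now prove the main result.

**Theorem 4.5.** *If any run of the generic arc-search algorithm reduces $\mu^0$ to $\varepsilon$ in $K$ iterations, then on the same problem and range*
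$$K_{\rm MTY}+K_{\rm KM}\lesssim n^{1/3}K+n^{1/4}T+n^{3/8}.$$

*Proof.* By Lemma 4.1 it suffices to bound $\mathcal I$. Call a step *heavy* if it is short and $R\ge C_1n^{2/3}$, where $C_1$ is a large constant. By Lemma 4.4, every other step contributes $O(n^{1/3}+n^{1/4}\ell)$.

Consider a heavy step $j$ in its own frame. Lemma 3.5(i) gives $\sigma\sqrt n\gtrsim\sqrt R\ge n^{1/3}$. The added interval $[1-\sigma,1-\sigma_j]$ has length $e\asymp\sigma$. Call a later step a *follower* if it starts at a value $b$ in the upper half of this interval.

Suppose that a follower decreases $\mu$ by $d$, and put $\delta=\min\{d,e/2\}$. Since $1-b\gtrsim\sigma$, Lemma 3.5(iii) gives
$$\delta^3\lesssim\frac{\sigma^2\sqrt n}{R}\lesssim\frac{\sigma^3n}{R^{3/2}} .$$
For large $C_1$ this forces $\delta<e/2$. Hence $d\lesssim\sigma n^{1/3}/\sqrt R$, and the follower stays in $J$. Unless the run ends with step $j$ or one of its followers, the followers cover an interval of length $e/2$. In that case there are $\gtrsim\sqrt R/n^{1/3}$ of them.

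Group the first heavy step with its followers, then the first heavy step after that group with its followers, and so on. The groups are disjoint, and each contributes $O(\sqrt R)$ by Lemma 4.4. For a group that does not end the run, this is $O(n^{1/3})$ per member. At most one group ends the run, and it contributes $O(n^{3/8})$ by Lemma 3.5(i). □

In particular, if MTY or the algorithm of [3] needs order $\sqrt n$ iterations to halve the gap, then every step rule needs $\Omega(n^{1/6})$.

**Remark 4.6.** Gains of these orders cannot occur in LO. For diagonal iterates, $x_i(t)s_i(t)\asymp1$ on the interval $J$ of Lemma 3.5. By the Remez inequality, each factor is comparable to its maximum on more than half of $J$, so both factors are bounded. Lemma 3.5(ii) then holds without $R$, and the proof of Lemma 4.4 already gives $\mathcal I\lesssim n^{1/4}(K+T)$.

## 5. Extremal examples

Throughout this section $n$ is large, $Z^0$ is a center, and Step 3 is one Newton step. Appending a $1\times1$ block constrained to equal one changes no iteration count, so every example can be padded to order exactly $n$.

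For a block diagonal matrix $X$ with symmetric $2\times2$ blocks $X_i$, let $X^\sharp$ be its blockwise adjugate. The map $X\mapsto X^\sharp$ is linear, and $X_iX_i^\sharp=(\det X_i)I$. Let $\bar X+\mathcal L$ be an affine space of such matrices with
$$\sum_i\det U_i=0\qquad\text{for all }U\in\mathcal L.\tag{12}$$
Polarization gives $\mathcal L^\sharp\subset\mathcal L^\perp$. Take $\bar X+\mathcal L$ as the primal affine space and $\bar X^\sharp$ as the cost matrix. Then $(X,X^\sharp)$ is strictly feasible for every positive definite $X\in\bar X+\mathcal L$. We call such points *paired*.

**Lemma 5.1.** *Assume (12). Suppose that the blocks fall into $\dim\mathcal L$ types, and that blocks of the same type coincide on $\bar X+\mathcal L$.*

(i) *A paired point is determined by its block determinants, and its Newton corrector is paired.*

(ii) *Through a paired point with $\mu=t_0$ passes a smooth curve $X(t)$ of paired points whose block determinants are proportional to $t$. The ellipse from that point is paired. With derivatives taken at $t_0$, its block determinants are*
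$$(1-s)\det X_i-sw\,t_0^3\operatorname{Tr}\big(X_i'(X_i'')^\sharp\big)+w^2t_0^2\big(t_0^2\det X_i''-\det X_i'\big).\tag{13}$$

*Proof.* A paired point with determinants $d_i$ minimizes the strictly convex function $\operatorname{Tr}(\bar X^\sharp X)-\sum d_i\log\det X_i$ on $\bar X+\mathcal L$. This gives uniqueness.

Suppose that $U\in\mathcal L$ and $\operatorname{Tr}(U_iX_i^\sharp)=0$ for all $i$. Then $\det U_i<0$ unless $U_i=0$, so $U=0$ by (12). Thus the map from $X$ to the determinants of the types has a nonsingular Jacobian. This gives the curve, and also a Newton step $U$ for the equations $\det X_i=\mu$.

This step satisfies $UX^\sharp+XU^\sharp=\mu I-XX^\sharp$, so it solves the corrector system for every scaling, including the one retained in [3]. In the same way, differentiating $X(t)X(t)^\sharp$ shows that the unscaled directions are $\dot X=t_0X'$, $\ddot X=t_0^2X''$ and their adjugates. Expanding the determinants gives (13). □

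On a paired central path, $H$ has the eigenvalues $t\det X_i'(t)$. Hence
$$\kappa(t)^2\ge t\,|\det X_i'(t)|\qquad\text{for every block }i.\tag{14}$$

**Example 1 (the bound of [3] is attained for every $\varepsilon$).** We repeat a constraint, as in [7], in the parabolic problem of [8, Section 9]. Take $N=\lfloor n/2\rfloor-1$ blocks $\operatorname{diag}(\xi,\xi)$ and one block $\begin{pmatrix}1&\sqrt N\xi\\\sqrt N\xi&y\end{pmatrix}$. Condition (12) holds, and the central path is $\xi=\sqrt t$, $y=(N+1)t$. By (14), $\kappa^2\ge N/4$ for all $t$. Corollary 4.3 gives $K_{\rm MTY},K_{\rm KM}\gtrsim\sqrt n\,T$.

**Example 2 (the exponent $1/10$).** Take $\lfloor n/2\rfloor$ independent copies of $\min\{x_1:x_2-x_1=1,\ x\ge0\}$, and let $\mu^0=n^{-1/10}$. The dual constraint is $s_1+s_2=1$. The paths $x_is_i=u_it$ are analytic at $t=0$, uniformly for $u_i\in[\frac34,\frac54]$, and $|x_i's_i'|\asymp1$ there. At an iterate with $\mu=t\le\mu^0$ we therefore have
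$$h\asymp\sqrt n\,t,\qquad q_3\lesssim\sqrt n\,t^2,\qquad q_4\lesssim\sqrt n\,t.$$
Rule (3) gives $1/\sigma\lesssim1+n^{1/10}(t/\mu^0)^{1/4}$. Summing over dyadic ranges of $t$ yields $K_{\rm KM}\lesssim n^{1/10}+T$. By Lemma 4.1, MTY needs $\gtrsim n^{1/5}$ iterations to reach $\mu^0/2$.

**Example 3 (the exponent $3/8$).** Let $N=\lfloor(n-2)/1078\rfloor$, $r=42N$ and $d=\sqrt{1+4r}$. Define $U$ and $W$ by the following blocks:

- $512N$ copies of $U_i=\operatorname{diag}(\frac34,\frac14)$, $W_i=\operatorname{diag}(-\frac9{16},\frac3{16})$;
- $27N$ copies of $U_i=\operatorname{diag}(2,-1)$, $W_i=\operatorname{diag}(\frac83,\frac43)$;
- one copy of $U_i=\operatorname{diag}(\frac{1+d}2,\frac{1-d}2)$, $W_i=\begin{pmatrix}r+r/d&z\\z&r-r/d\end{pmatrix}$, where $z^2=r+r^2-r^2/d^2$.

Every block satisfies
$$\operatorname{Tr}U_i=1,\qquad\operatorname{Tr}W_i=-2\det U_i,\qquad\operatorname{Tr}(U_iW_i^\sharp)=0.$$
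Over the first two kinds, $\sum\det U_i=\sum\det W_i=42N$. The last block has $\det U_i=\det W_i=-r$. So $\mathcal L=\operatorname{span}\{U,W\}$ satisfies (12).

Take $\bar X=I$ and $Z^0=(I,I)$. Then $\dot X=U$ and $\ddot X=W$, and the ellipse is paired, with
$$\det X_i(t)=t+w^2(\det W_i-\det U_i)=t+O(s^4).$$
Hence $K_*=1$ for $\varepsilon=1-cn^{-1/8}$.

Fix $t\in[\varepsilon,1]$, and let $(P,Q)$ be the tangent vector $tZ'(t)$ in the frame of $Z(t)$. Blockwise, $V_i=(\det X_i/t)^{1/2}I$ and $V_i(P_i+Q_i)=(\det X_i)'I$. So $\|P+Q-V\|_F\lesssim\sqrt n\,s^3\lesssim n^{1/8}$. By orthogonality, $(P,Q)$ is within $O(n^{1/8})$ of the first direction at $Z(t)$. On the last block,
$$P_iQ_i=-tr\big(1+w'(t)^2\big)I,$$
so $\|P\|+\|Q\|\gtrsim\sqrt n$. Lemmas 3.1 and 3.2 give $\kappa(t)\gtrsim\sqrt n$. By Corollary 4.3, $K_{\rm MTY},K_{\rm KM}\gtrsim n^{3/8}$.

In Example 3 the errors of the large block cancel for one starting value of $\mu$. To sustain a gain, they must cancel for every starting value. The curve
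$$M(t)=t\begin{pmatrix}1&\log t\\\log t&\log^2t\end{pmatrix}$$
has this property, since
$$\det M=0,\qquad\det M'=t^2\det M''=-1,\qquad\operatorname{Tr}\big(M'(M'')^\sharp\big)=0.\tag{15}$$
Central paths are algebraic, so we must approximate $M$.

**Lemma 5.2.** *In each case below there are numbers $\nu_1,\dots,\nu_m\ge0$ and an affine map $Y(\xi)=Y_0+\sum_{j=1}^m\xi_jY_j$ into $\mathbb S^2$ such that, with $f_j(t)=\sqrt{t+\nu_j^2}$,*
$$\|Y(f(\cdot))-M\|_{C^2(J)}\le n^{-1/2},\qquad m+\sum_{j\ge1}\|Y_j\|\le\Lambda .$$

(a) *$J=[1-n^{-\eta},1]$ with $\eta>0$ fixed, and $\Lambda$ depends only on $\eta$.*

(b) *$J=[\frac12,1]$ and $\Lambda=n^{o(1)}$.*

*Proof.* Put $\varphi_x(t)=(1-x(1-t))^{-1/2}$ and $x_j=1/(1+\nu_j^2)$. Then $f_j'=\frac12\sqrt{x_j}\,\varphi_{x_j}$. The entries of $M'$ are combinations of $1$, $\log t$ and $\log^2t$. It suffices to approximate these three functions by combinations of the $\varphi_{x_j}$ and to integrate.

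(a) The $i$th Taylor coefficient of $\varphi_x$ at $t=1$ is a nonzero multiple of $x^i$. Take $m=\lceil1/\eta\rceil+1$ distinct nodes. A Vandermonde system matches the first $m$ coefficients. The resulting $C^2$ error for $M$ is $O_\eta(n^{-\eta(m-1)})=O_\eta(1/n)$.

(b) Take $m=k^2$ and $x_j=j/k^2$, and work on the complex disc $|t-1|\le\frac23$. There $\varphi_x(t)$ is bounded and analytic for $|x|\le\frac54$. For $x\in[0,1]$, Lagrange interpolation at the $k$ nearest nodes has error at most $(C/k)^k$, and its coefficients have absolute sum at most $C^k$.

If $x$ has the Beta$(b,\frac12-b)$ distribution, where $0<b<\frac12$, comparison of Taylor series gives Euler's formula $\mathbb E\,\varphi_x(t)=t^{-b}$. So the same bounds hold for approximating $t^{-b}$.

Next interpolate the entire function $b\mapsto t^{-b}$ at the nodes $i/(4k)$, $1\le i\le k$. On $|b|\le1$ the error is at most $C^k/k!$, and the coefficients again have absolute sum at most $C^k$. Cauchy's estimates at $b=0$ give approximations of $1$, $\log t$ and $\log^2t$ with error $(C/k)^k$ and coefficient sum $C^k$. Cauchy's estimates in $t$ control the derivatives on $J$. Finally, choose $k=\lceil2\log n/\log\log n\rceil$. □

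**Example 4 (the exponent $1/3$).** Take the data of Lemma 5.2, and let $O^*$ hide fixed powers of $\Lambda$. Put
$$N=\Big\lfloor\frac{n-2}{4m}\Big\rfloor,\qquad\gamma=\frac c\Lambda,\qquad a_j=\gamma^2(Y_j)_{11},$$
with $c$ small. The form $\|\xi\|^2+\gamma^2\det(\sum_{j\ge1}\xi_jY_j)$ is positive definite, so it equals $\|B\xi\|^2$ for an $m\times m$ matrix $B$ with $\|B\|\le2$.

The variables are $\xi,y\in\mathbb R^m$ and $\zeta\in\mathbb R$. For each $j$ take $N$ copies of each of the blocks
$$\begin{pmatrix}\xi_j-\nu_j-a_j\zeta&0\\0&\xi_j+\nu_j\end{pmatrix},\qquad\begin{pmatrix}1&(B\xi)_j\\(B\xi)_j&y_j\end{pmatrix}.$$
Add one *main block* $\gamma\sqrt N\,\hat Y$, where $\hat Y=Y(\xi)+\operatorname{diag}(0,\zeta)$. On the linear part of this affine space, the sum of the determinants is
$$N\Big(\|\xi\|^2-\zeta\sum a_j\xi_j\Big)-N\|B\xi\|^2+N\Big(\gamma^2\det\sum\xi_jY_j+\zeta\sum a_j\xi_j\Big)=0 .$$
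There are $2m+1$ variables and $2m+1$ types, so Lemma 5.1 applies.

We now solve for the paired curve whose three kinds of blocks have determinants $u_jt$, $v_jt$ and $u_0t$. Assume that all these weights lie in $[\frac34,\frac54]$ and that $|u_j-1|\le N^{-1/2}$ for $j\ge1$. This covers every paired point of $\mathcal N(1/4)$. The first two kinds give
$$\xi_j=\tfrac12a_j\zeta+\sqrt{u_jt+(\nu_j+\tfrac12a_j\zeta)^2},\qquad y_j=v_jt+(B\xi)_j^2 .$$
The remaining equation is
$$F(t,\zeta):=\det\hat Y-\frac{u_0t}{\gamma^2N}=0 .$$

On $J\times[-1,1]$, the partial derivatives of $F$ up to order three are $O^*(1)$. Since $|\partial\xi_j/\partial\zeta|\le\gamma^2\Lambda$,
$$\partial F/\partial\zeta=t+O(\gamma^2\Lambda^2)+O^*(n^{-1/2})\ge\tfrac14 .$$
At $\zeta=0$ we have $\xi_j=f_j+O(N^{-1/2})$ in $C^2(J)$. As $\det M=0$, this gives $F(\cdot,0)=O^*(n^{-1/2})$ in $C^2(J)$. So a solution $\zeta(t)$ exists on $J$, and implicit differentiation shows that it is $O^*(n^{-1/2})$ in $C^2(J)$. Therefore
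$$\hat Y(t)=M(t)+O^*(n^{-1/2})\quad\text{in }C^2(J).\tag{16}$$
Every block has a positive determinant and a positive diagonal entry, so the curve is strictly feasible.

Unit weights give the central path, and we start on it at $\mu^0=1$. By (14), (15) and (16), $\kappa^2\gtrsim\gamma^2N$ on $J$. For $\varepsilon\in J$, Corollary 4.3 gives
$$K_{\rm MTY},\,K_{\rm KM}\gtrsim\Lambda^{-C}\sqrt n\,T.\tag{17}$$

By Lemma 5.1, each arc-search iterate with $\mu\in J$ lies on one of the curves just found. Consider the coefficients of $sw$ and $w^2$ in (13). For a repeated block they are $O^*(1)$. For the main block, (15) and (16) show that they are $\gamma^2N\cdot O^*(n^{-1/2})=O^*(\sqrt n)$. Along the ellipse, the relative distance from centrality is therefore at most $\frac14+O^*(\sqrt n\,s^3)$ for $s\le\frac12$. The longest step satisfies
$$\sigma\gtrsim\Lambda^{-C}n^{-1/6}.\tag{18}$$

**Theorem 5.3.** *Fix $\eta\in(0,\frac16)$. For all sufficiently large $n$ and every integer $1\le K\le n^{1/6-\eta}$, there are SDO problems of order $n$, with central starting points, whose iteration counts with one Newton corrector per iteration are as in Table 1. The constants in row 4(a) depend on $\eta$.*

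**Table 1.** Iteration counts for the examples.

| Example | Range | $K_{\rm MTY}$ | $K_{\rm KM}$ | $K_*$ |
|---|---|---|---|---|
| 1 | all $\varepsilon<\mu^0$ | $\Omega(\sqrt n\,T)$ | $\Omega(\sqrt n\,T)$ | |
| 2 | all $\varepsilon\le\mu^0/2$ | $\Omega(n^{1/5})$ | $O(n^{1/10}+T)$ | |
| 3 | $T\asymp n^{-1/8}$ | $\Omega(n^{3/8})$ | $\Omega(n^{3/8})$ | $1$ |
| 4(a) | $T\asymp Kn^{-1/6}$ | $\Omega(n^{1/3}K)$ | $\Omega(n^{1/3}K)$ | $\le K$ |
| 4(b) | $\varepsilon=\mu^0/2$ | $n^{1/2-o(1)}$ | $n^{1/2-o(1)}$ | $n^{1/6+o(1)}$ |

*Consequently, over all problems and ranges with $T\le1$ and $K_*\le K$, the largest value of each of $K_{\rm MTY}$ and $K_{\rm KM}$ is $\Theta_\eta(n^{3/8}+n^{1/3}K)$.*

*Proof.* Rows 1 to 3 were proved above. For row 4(a), use (17) and (18) with $\varepsilon=1-c_\eta Kn^{-1/6}$ and $c_\eta$ small. For row 4(b), use them with $\varepsilon=\frac12$. The opposite inequalities in that row follow from Lemma 4.1 with $\kappa\lesssim\sqrt n$, and from Theorem 4.5. The last assertion combines rows 3 and 4(a) with Theorem 4.5. □

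## 6. Conclusion

We compared elliptic arc-search with line-search on individual SDO problems, for feasible iterates in the Frobenius neighborhood. The iteration bound of [3] is tight for its algorithm. Its quartic rule gains at most a factor of order $n^{1/10}$ over MTY, up to $O(T)$ iterations. The same ellipses with longest steps can gain $n^{3/8}$ in a single step and $n^{1/3}$ per step over many steps. Apart from the term $n^{1/4}T$, no step rule or $\mu$-preserving corrector gains more.

Two questions remain open here: whether the term $n^{1/4}T$ in Theorem 4.5 can be replaced by $T$, and whether the factors $n^{o(1)}$ in the cost of halving the gap can be removed.
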